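# The Limits of State-Local Alphabet Abstraction for Black-Box Register Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local alphabet abstraction refinement, due to Isberner, Howar and Steffen, infers a Mealy machine over a black-box alphabet at a cost governed by the abstractions of the individual states. Their common refinement, which may be exponentially larger, is never needed. We determine how far this extends to deterministic register automata that compare inputs with their registers for equality and classify all other inputs by unknown local abstractions. As in the original setting, symbols are opaque and hypotheses may query the system. With two registers, the benefit of locality is lost: on certain machines with $n$ locations and three classes per location, every learner needs $2^{\Omega(n)}$ equivalence queries or hypotheses with $2^{\Omega(n)}$ memory, however many membership queries it asks. With one register, abstraction trees whose tests have a bounded number of variables already need exponential size. Nevertheless, we give a polynomial learner for one register. Its hypotheses are programs that construct their tests at run time.

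## 1 Introduction

Active automata learning needs a finite input alphabet, and real systems rarely supply one. Alphabet abstraction refinement (AAR) [10] addresses this by treating the alphabet as a black box. Concrete symbols are taken from counterexamples, and a hypothesis classifies an input by running a few tests on the system under learning (SUL). AAR maintains one global abstraction, which has to respect every distinction made in any state. If each of $n$ states inspects a different bit of its input, this takes $2^n$ classes.

Isberner, Howar and Steffen [12] avoid the blow-up by giving each state its own abstraction, represented as a decision tree of tests. Consider a machine with $n$ states, $t$ local classes in total and at most $a$ per state, and counterexamples of length at most $m$. Their algorithm LAAR uses $O(t(n+am))$ membership queries and at most $n+t$ equivalence queries. The number $g$ of global classes appears in neither bound. They name register automata as the next model to which the idea should be applied.

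In this paper we determine how far that extension can go. We study the most direct combination of the two models. An input equal to a stored value is recognized as such, and any other input is classified by the abstraction of the current location. A value is thus never classified while it is stored, so a single run cannot collect information about the classes of a stored value. One might expect locality to survive.

However, a learner compares *two* runs. They can take turns, one holding a value while the other classifies it. They then stay apart only if the same value passes all the tests. We call this construction a *relay*. It underlies both of our lower bounds.

- With one register, abstraction trees need $2^{\Omega(n)}$ tests if each test has a bounded number of variables (Theorem 1).
- With two registers, no other form of black-box hypothesis helps. A learner whose hypotheses retain $\sigma$ memory cells between inputs can be forced to ask more than $g/(8\sigma)$ equivalence queries, on machines where this number is exponential in $n$ unless $\sigma$ is (Theorem 2).
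- With one register, $O(t^2+n^2t)$ equivalence queries and $m\cdot t^{O(1)}$ membership queries suffice (Theorem 3). The hypotheses are programs with $O(n^2)$ memory cells, not explicit automata.

For every fixed number of registers, a cost polynomial in $n$, $g$ and $m$ is achievable (Theorem 4). So from two registers on, the global abstraction is again the right measure of worst-case difficulty. Table 1 summarizes the results.

**Table 1.** Worst-case cost. All lower bounds hold with three classes per location and two outputs.

| Registers | Fixed tests with boundedly many variables | Arbitrary black-box hypotheses |
|---|---|---|
| 0 | polynomial in $t,m$ [12] | polynomial in $t,m$ [12] |
| 1 | $2^{\Omega(n)}$ tests | polynomial in $t,m$ |
| fixed $r\ge2$ | $2^{\Omega(n)}$ tests | $2^{\Omega(n)}$ equivalence queries or memory; polynomial in $n,g,m$ |

**Related work.** The learning model comes from [10,12], which do not have registers. Learners for register and nominal automata [1,4,6,8,9,15] take the relations on the data domain as given. Symbolic register automata [5] combine equality tests with unary predicates, as our machines do. There the predicates are explicit, and the decision procedures pass to minterms, that is, to the global abstraction. We are not aware of earlier bounds for exact learning of register automata with unknown state-local abstractions.

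Learners for symbolic automata [3,11] infer explicit guards from a given algebra and have no registers. The exponential lower bound for propositional guards in [7] rests on the need to write guards down, which a black-box hypothesis avoids. The lower bounds in [11,13] are polynomial.

We borrow several standard ideas. The relay is a relative of Moore's combination lock [16], and Lemma 5 uses the one-way communication argument for the index function [14]. Our algorithm uses Angluin's consistency repair [2] and the counterexample decomposition of Rivest and Schapire [17]. Theorem 4 adapts the orbit counting of nominal learning [15].

**Outline.** Section 2 defines machines and hypotheses. Section 3 proves the lower bounds. Section 4 presents the learning algorithms, and Section 5 concludes.

## 2 Modeling Systems with Registers

Let $\Sigma$ be an at most countable set of input symbols and $\Omega$ a finite set of outputs. We write $\mathrm{sym}(u)$ for the set of symbols in a word $u$, and $[P]\in\{0,1\}$ for the truth value of $P$. Permutations of $\Sigma$ act on words symbol by symbol.

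### 2.1 Abstract Mealy Machines with Registers

**Definition 1.** An *abstract Mealy machine with $r$ registers* ($r$-AMM) has a finite set $Q$ of *locations*, an initial location $q_0$, and for each $q\in Q$ a *local abstraction* $\alpha_q$ that partitions $\Sigma$ into finitely many classes.

A *configuration* is a pair $(q,\nu)$ with $\nu\in(\Sigma\cup\{\bot\})^r$. The initial one is $(q_0,\bot^r)$. A symbol $x$ is *held* if it occurs in $\nu$, and *fresh* otherwise. On input $x$, the machine observes the least $i$ with $\nu_i=x$ if $x$ is held, and the class $\alpha_q(x)$ if $x$ is fresh. The location and the observation select a *transition*. It specifies an output, a successor location, and for each register whether it receives $x$, $\bot$, or the old content of some register. □

For $r=0$ these are the abstract Mealy machines of [12]. We write $c(u)$ for the configuration reached by $u$, and $F(w)$ for the last output on $w\in\Sigma^+$. If $c(u)=c(u')$, then $F(uv)=F(u'v)$ for all $v\in\Sigma^+$. A word $v\in\Sigma^+$ *separates* $u$ and $u'$ if $F(uv)\ne F(u'v)$.

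Let $n=|Q|$ and $t=\sum_q|\alpha_q|$, where $|\alpha_q|$ is the number of classes of $\alpha_q$. The *global classes* are the classes of the common refinement of all $\alpha_q$. Their number is $g\le\prod_q|\alpha_q|$.

### 2.2 Hypotheses over Black-Box Alphabets

A *membership query* $w$ returns $F(w)$. Since the alphabet has no visible structure, a hypothesis classifies its inputs by such queries. We allow it to do so in any way.

**Definition 2.** A *hypothesis* is a deterministic program with finitely many *constants* from $\Sigma$. It reads a word from left to right and emits an output after each symbol. It may perform any terminating computation, but it can only copy symbols, compare them for equality, and use them in membership queries.

Between two inputs it retains only its *memory*, an initially empty sequence of cells. Each cell contains a bit or a previously read symbol. The *space* of the hypothesis is the maximal length of its memory. The hypothesis is *correct* if its last output on every $w\in\Sigma^+$ is $F(w)$. □

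The hypotheses of AAR and LAAR have space $O(\log n)$. Some bound on space is necessary, since otherwise a hypothesis could retain its whole input and forward it to the SUL.

A hypothesis has *fixed tests with $R$ variables* if all its queries arise from a finite list of *patterns* by substituting symbols for variables. A pattern is a word over the constants and the variables $\xi_1,\dots,\xi_R$. An abstraction tree of [12] has one pattern $u\,\xi_1\,d$ per inner node, so $R=1$. If its tests may also mention $r$ registers, then $R=r+1$.

An *equivalence query* submits a hypothesis. The teacher either confirms that it is correct or returns a *counterexample*, a word on which its last output differs from $F$. We write $m$ for the maximal length of a counterexample. The learner can use only the symbols it was given initially and those occurring in counterexamples. Our algorithms need no initial symbols.

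The following lemma expresses that symbols are opaque.

**Lemma 1.** *Let $\pi$ be a permutation of $\Sigma$ that fixes the constants of a hypothesis $\mathcal H$. Suppose that $F(\pi v)=F(v)$ for every query $v$ that $\mathcal H$ asks while reading $u$. Then $\mathcal H$ has the same outputs on $\pi u$ as on $u$, and its memory after $\pi u$ is the $\pi$-image of its memory after $u$.*

*Proof.* By induction on the steps, the computation on $\pi u$ is the $\pi$-image of the computation on $u$. Constants are fixed by $\pi$, comparisons have the same results because $\pi$ is injective, and queries have the same answers by assumption. □

## 3 The Lower Bounds

### 3.1 The Relay

Both constructions compute a sequence of Boolean flags by the rule

$$f_j \;=\; p_j\wedge\neg(f_{j-1}\wedge e_j),\qquad j=1,\dots,\ell. \tag{1}$$

Here $p_j$ will be a test on the class of an input, and $e_j$ an equality test. When $f_{j-1}\wedge e_j$ holds, the value of $p_j$ is not needed. These will be exactly the steps in which the input is held and cannot be classified.

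**Lemma 2.** *If all $p_j$ and $e_j$ are true, then $f_j=\neg f_{j-1}$ for all $j$. Otherwise $f_\ell$ does not depend on $f_0$.*

*Proof.* The first claim is immediate. If $p_j$ or $e_j$ is false, then $f_j=p_j$ regardless of $f_{j-1}$. □

The machines below divide their symbols into *sorts* and expect words of a fixed format. They emit the last flag on the last symbol of a well-formed word, and 0 at every other step. After a well-formed word, or on a symbol of an unexpected sort, they enter a sink. The two *bit symbols* $\mathtt 0,\mathtt 1$ always form one sort.

### 3.2 One Register Defeats Abstraction Trees

Fix $k\ge1$. Besides the bit symbols, the machine $\mathcal R_k$ has *data symbols* $x_{\kappa,\beta,i}$, with a *code* $\kappa\in\{0,1\}^k$, a *mark* $\beta\in\{0,1\}$ and an index $i\in\mathbb N$. We write $\kappa_j(z)$ for the $j$-th code bit of $z$ and $\beta(z)$ for its mark. The well-formed words are

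$$z_0\;b_1z_1\;b_2z_2\cdots b_kz_k,$$

with data symbols $z_j$ and bit symbols $b_j$. The flags follow (1) with $\ell=k$ and

$$f_0=\beta(z_0),\qquad p_j=[\kappa_j(z_j)=b_j],\qquad e_j=[z_j=z_{j-1}].$$

After reading $z_j$, the register contains $z_j$ if $f_j=1$ and is empty otherwise. Thus, for $j\geq1$, the input $z_j$ is held exactly if $f_{j-1}\wedge e_j$, and then $f_j=0$. Otherwise $z_j$ is fresh, and $f_j=p_j$ is read off its class. A location records the position, the flag and the latest bit symbol. Hence $\mathcal R_k$ is a 1-AMM with $O(k)$ locations and at most three classes per location.

For example, let $x$ have code $101$. On $x\,\mathtt1x\,\mathtt0x\,\mathtt1x$ the flags are $0,1,0,1$ or $1,0,1,0$, depending on the mark of $x$. A single wrong bit, or a single change of data symbol, makes the two sequences merge.

**Theorem 1.** *Every correct hypothesis for $\mathcal R_k$ that has fixed tests with $R$ variables has at least $2^{k-R}$ patterns.*

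*Proof.* Fix a code $\kappa$. Choose $i$ such that neither $x=x_{\kappa,0,i}$ nor $x'=x_{\kappa,1,i}$ is a constant, and let $\pi$ exchange them. Let $w=x\,\kappa_1x\cdots\kappa_kx$. By Lemma 2, $F(\pi w)\ne F(w)$. By Lemma 1, the hypothesis asks some query $v$ with $F(\pi v)\ne F(v)$ while reading $w$.

The permutation $\pi$ preserves sorts and all $p_j$ and $e_j$. So $v$ is well-formed, its flag $f_0$ is changed by $\pi$, and by Lemma 2 all its $p_j$ and $e_j$ are true. Hence $v\in\{w,\pi w\}$, and the even positions of $v$ spell $\kappa$.

The instances of one pattern spell at most $2^R$ different bit strings at their even positions. All $2^k$ codes must be covered. □

### 3.3 A Machine with Two Registers

In $\mathcal R_k$, the test that reveals the mark of $x$ depends on $x$, but it consists only of $x$ and bit symbols. With two registers we can interleave relays for two values. A test for $x$ then requires a second symbol that matches $x$.

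Fix $k\ge1$ and $h\ge2$. Besides the bit symbols, the machine $\mathcal M_{k,h}$ has the sorts

$$X=\{x_{\kappa,\beta}\mid\kappa\in\{0,1\}^k,\ \beta\in\{0,1\}^h\},\qquad Y=\{y_\kappa\mid\kappa\in\{0,1\}^k\}.$$

We call $\kappa$ the *code* of $x_{\kappa,\beta}$ and of $y_\kappa$, and $\beta$ the *address* of $x_{\kappa,\beta}$. Register 1 only ever contains symbols from $X$, and register 2 symbols from $Y$. The sort of a held symbol is therefore known. A well-formed word consists of zero or more *blocks*, followed by one *lock*.

**Blocks.** A block has the form

$$\mathtt0\;b_1z_1\cdots b_hz_h\;z_{h+1},$$

with bit symbols $b_i$ and $z_i\in X$. While reading blocks, the machine keeps a *status* in $\{0,1,2\}$, initially 0. Register 1 contains the latest $X$-symbol if the status is nonzero, and is empty otherwise. The status changes as follows.

| Input | if fresh | if held |
|---|---|---|
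| $z_i$ with $i\le h$ | becomes 0 if the $i$-th address bit of $z_i$ is $b_i$, else 1 | unchanged |
| $z_{h+1}$ | becomes 2 | $1\mapsto0$, $2\mapsto2$ |

Between blocks, the status is 0 or 2.

**The lock.** The lock has the form

$$\mathtt1\;z_0\;\;b_1z_1z_2\;\;b_2z_3z_4\cdots b_kz_{2k-1}z_{2k},$$

with $z_j\in Y$ for even $j$ and $z_j\in X$ for odd $j$. Let $z_{-1}$ be the last symbol of the last block. The flag $f_0$ is 1 exactly if the status after the blocks is 2. The remaining flags follow (1) with $\ell=2k$ and

$$p_j=[\kappa_{\lceil j/2\rceil}(z_j)=b_{\lceil j/2\rceil}],\qquad e_j=[z_j=z_{j-2}].$$

If there is no block, then $f_0=0$, and we put $e_1=1$.

After reading $z_j$, the machine holds $z_j$, and it also holds $z_{j-1}$ exactly if $f_j=1$. So for $j\geq1$, an input $z_j$ of the expected sort is held exactly if $f_{j-1}\wedge e_j$. As before, $f_j=0$ in that case, and otherwise $f_j=p_j$ is read off the class of the fresh input. The machine then stores $z_j$ and, if $f_j=0$, clears the other register.

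A location records the position within a block or the lock, the status or flag, and the latest bit symbol. Its abstraction checks the expected sort and at most one bit. Hence $\mathcal M_{k,h}$ is a 2-AMM with $O(k+h)$ locations and at most three classes per location, and

$$g\le|\Sigma|=2^{k+h}+2^k+2.$$

For $T\subseteq\{0,1\}^h$ and $x\in X$, let $B_T(x)$ consist of one block for each $b_1\cdots b_h\in T$, in lexicographic order, with all $X$-symbols equal to $x$. For $x$ with code $\kappa$, let

$$\Lambda(x)=\mathtt1\;y_\kappa\;\kappa_1\,x\,y_\kappa\cdots\kappa_k\,x\,y_\kappa .$$

**Lemma 3.** *For $x=x_{\kappa,\beta}$ we have $F(B_T(x)\Lambda(x))=[\beta\in T]$.*

*Proof.* Consider a block entered with status 0. If its bits spell $\beta$, the status stays 0 up to $z_h$ and then becomes 2. Otherwise it becomes 1 at the first mismatch and returns to 0 at the end of the block. Status 2 persists, since $x$ is then always held. Thus $f_0=[\beta\in T]$. In $\Lambda(x)$ all $p_j$ and $e_j$ are true, so $f_{2k}=f_0$ by Lemma 2. □

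Without $y_\kappa$, no experiment reveals anything about the address.

**Lemma 4.** *Let $\pi$ exchange $x_{\kappa,\beta}$ and $x_{\kappa,\beta'}$. Then $F(\pi w)=F(w)$ for every $w\in\Sigma^+$ that does not contain $y_\kappa$.*

*Proof.* Suppose $F(\pi w)\ne F(w)$. Since $\pi$ preserves sorts, codes and equalities, both words are well-formed and have the same $p_j$ and $e_j$. By Lemma 2, their flags $f_0$ differ and all $p_j$ and $e_j$ are true. In particular there is a block, and in $w$ we have

$$z_{-1}=z_1=\dots=z_{2k-1},\qquad z_0=z_2=\dots=z_{2k}.$$

Both of these symbols have the code $b_1\cdots b_k$ spelled by the lock.

Consider the sequence of $X$-symbols in the blocks of $w$, and its longest final segment consisting of copies of $z_{-1}$. The first copy is fresh when it is read, so the status after it does not depend on the earlier status. Hence $f_0$ is determined by $z_{-1}$, the position of this segment, and the bit symbols.

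The last two are the same in $w$ and $\pi w$. As the flags $f_0$ differ, $\pi$ must move $z_{-1}$. So $z_{-1}$ has code $\kappa$, and $z_0=y_\kappa$ occurs in $w$. □

### 3.4 Forcing Counterexamples

A hypothesis without $y_\kappa$ has to read the blocks without knowing which address matters. When $y_\kappa$ arrives, it is too late.

**Lemma 5.** *Let $\sigma$ be an integer with $1\le\sigma\le2^h/3$. Let $\mathcal H$ be a hypothesis with space at most $\sigma$ and no constant of code $\kappa$. Then $\mathcal H$ has a counterexample of length at most $3\sigma(2h+2)+3k+2$ in which every symbol is a bit symbol or has code $\kappa$.*

*Proof.* Fix a set $T_0$ of $3\sigma$ addresses and a symbol $x_0\in X$ with code $\kappa$. After $\mathcal H$ has read $B_T(x_0)$, each cell contains one of five values: a bit, a bit symbol, or $x_0$. So there are at most $6^\sigma$ possible memories, while $T_0$ has $8^\sigma$ subsets. Choose distinct $T,T'\subseteq T_0$ that give the same memory.

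Let $\beta$ lie in exactly one of $T$ and $T'$. Put $x=x_{\kappa,\beta}$, and let $\pi$ exchange $x_0$ and $x$ (it is the identity if they coincide). Then $\pi$ fixes all constants.

While reading $B_T(x_0)$ or $B_{T'}(x_0)$, the hypothesis has no access to $y_\kappa$. By Lemmas 4 and 1, its memories after $B_T(x)$ and $B_{T'}(x)$ are both the $\pi$-image of the common memory above. It therefore has the same last output on $B_T(x)\Lambda(x)$ and $B_{T'}(x)\Lambda(x)$. By Lemma 3, one of these words is a counterexample. □

**Theorem 2.** *Let $k\ge1$ and $h\ge2$, and let $\sigma$ be an integer with $1\le\sigma\le2^h/3$. The following hold for the 2-AMM $\mathcal M_{k,h}$, which has $O(k+h)$ locations and at most three classes per location.*

1. *Every correct hypothesis with space at most $\sigma$ has at least $2^k$ constants.*
2. *There is a teacher, with counterexamples of length $O(h\sigma+k)$, that refutes the first $2^k$ hypotheses of every learner that starts with the bit symbols and submits hypotheses with space at most $\sigma$.*

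*No bound on membership queries or running time is assumed, for either the learner or its hypotheses. The learner may be randomized.*

*Proof.* By Lemma 5, a correct hypothesis has a constant of each code. This proves the first claim.

For the second, the teacher chooses a code that has not yet occurred in a counterexample and answers with the word from Lemma 5. Each answer introduces one code, so this is possible $2^k$ times. □

Taking $h=k$ shows that $2^{\Omega(n)}$ equivalence queries or $2^{\Omega(n)}$ space are necessary. Taking $h=\lceil\log_2(3\sigma)\rceil$ gives $g\le2^k(2^h+2)<8\sigma\,2^k$. The learner then needs more than $g/(8\sigma)$ counterexamples, and for polynomial $\sigma$ these have polynomial length.

The second claim persists even if the SUL has a small description by abstraction trees.

**Corollary 1.** *There is a 2-AMM with $O(k+h)$ locations and at most four classes per location for which claim 2 of Theorem 2 holds, although it has a correct hypothesis with two constants, space $O(\log(k+h))$, and $O(k+h)$ patterns in one variable.*

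*Proof.* Add a symbol $\#$ to $\mathcal M_{k,h}$. In the initial location it leads, with empty registers, to a chain of $k+h+5$ new locations. In the other old locations it has an unexpected sort. Each chain location moves on with every input and outputs one predicate of it: a code bit, an address bit, membership in $X$ or in $Y$, or equality with $\mathtt0$, $\mathtt1$ or $\#$. The chain ends in the sink.

The patterns $\#\,\mathtt0^j\xi_1$ evaluate all local abstractions, so a hypothesis can simulate the machine directly. On words without $\#$, the behavior is unchanged. The teacher of Theorem 2 never reveals $\#$, so its strategy still applies. □

## 4 The Learning Algorithm

We now show that the second register in Theorem 2 is necessary. In Sections 4.1–4.4 the SUL is a 1-AMM. Its classes may be finite or infinite, and the learner knows neither $n$ nor $t$.

Theorem 1 rules out a small set of fixed tests with few variables. Our hypothesis instead retains a short subsequence of its input. For each new symbol it builds an observation table, which tells it what it may forget.

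### 4.1 Reduced Words

A *deletion* of $u$ is a word obtained by removing one nonempty factor. A word $u$ is *reduced* if no deletion of it reaches $c(u)$. A *store* is a step that writes a fresh input into the register. Let $L=3n^2$.

**Lemma 6.** *The configurations on the run of a reduced word $u$ are pairwise distinct, and $|u|<L$.*

*Proof.* A repeated configuration would allow a deletion.

Suppose that the steps at positions $i<j<j'$ are stores from the same location. Then $u_j\ne u_{j'}$, since otherwise these two steps would end in the same configuration. So for some $l\in\{j,j'\}$, the symbol $u_l$ is fresh in the configuration before position $i$. After removing $u_i\cdots u_{l-1}$, the symbol $u_l$ takes the same transition as before and overwrites the register. The final configuration is unchanged, a contradiction.

Hence there are at most $2n$ stores, and the register takes at most $2n+1$ values, including $\bot$. It follows that $|u|+1\le n(2n+1)\le L$. □

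For a position $i$ of $u$ and a symbol $f$, let $u[i\leftarrow f]$ arise from $u$ by replacing the symbol $u_i$ with $f$, at position $i$ and at all its later occurrences.

**Lemma 7.** *Let $c(u)=(p,d)$ with $d\ne\bot$. Let the last store on $u$ occur at position $i$, from the configuration $(q,\nu)$. If $\alpha_q(f)=\alpha_q(d)$ and $f\notin\{\nu,u_{i+1},\dots,u_{|u|}\}$, then $c(u[i\leftarrow f])=(p,f)$.*

*Proof.* The register contains $d=u_i$ from position $i$ to the end of $u$. In the new word, $f$ is fresh at position $i$ and takes the same transition. Each later occurrence of $d$ becomes the held symbol $f$. Every other later symbol is unchanged and remains fresh. So both runs take the same transitions. □

### 4.2 Hypothesis Construction

The learner maintains finite sets $K\subseteq\Sigma$, $U\subseteq K^*$ and $V\subseteq\Sigma^+$, all initially empty.

**Tables.** The *table for a word* $\mu$ has the alphabet $A=K\cup\mathrm{sym}(\mu)$. Its set $S\subseteq A^*$ of *rows* consists of

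- $\mu$ and all its deletions,
- all words in $U$, and
- all words $u[i\leftarrow f]$ with $u\in U$, $1\le i\le|u|$ and $f\in A$.

Its set $D$ of *columns* is initially $V$. Write $s\approx s'$ if no column separates $s$ and $s'$. Say that two words $s,s'$ *agree* if

$$F(sav)=F(s'av)\qquad\text{for all }a\in A,\ v\in D\cup\{\varepsilon\}.$$

As long as there are rows $s\approx s'$ that do not agree, we add a separating word $av$ to $D$. Each addition splits a class of $\approx$ on $S$, so there are fewer than $|S|$ additions. In the finished table, equivalent rows agree.

**The hypothesis.** The memory is a word $u$, initially empty. On input $x$, the hypothesis outputs $F(ux)$ and builds the table for $\mu=ux$. If some deletion $\mu'$ of $\mu$ satisfies $\mu'\approx\mu$, the first such word becomes the new memory. Otherwise the new memory is $\mu$.

All choices follow a fixed order, with the symbols of $K$ first and the others ordered by their first occurrence in $\mu$. So this is a hypothesis in the sense of Definition 2. Its constants are the symbols occurring in $K$ and $V$.

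Its memory always has length less than $L$. Indeed, if $|\mu|=L$, then by Lemma 6 some deletion of $\mu$ reaches $c(\mu)$, and this deletion is equivalent to $\mu$.

### 4.3 Handling Counterexamples

Let $w=w_1\cdots w_\ell$ be a counterexample, and let $u^{(i)}$ be the memory after $i$ symbols. Consider the values

$$F(u^{(i)}w_{i+1}\cdots w_\ell),\qquad 0\le i<\ell .$$

The first is $F(w)$ and the last is the output of the hypothesis. So two consecutive values differ, say those for $i-1$ and $i$. With $\mu=u^{(i-1)}w_i$, $\mu'=u^{(i)}$ and $z=w_{i+1}\cdots w_\ell\neq\varepsilon$, we have

$$F(\mu z)\ne F(\mu'z). \tag{2}$$

In the table for $\mu$, the word $z$ thus separates two equivalent rows. The learner processes this table in three steps.

**Step 1: choosing a suffix.** Find the shortest nonempty suffix $xv$ of $z$, with $x\in\Sigma$, that separates some pair of equivalent rows $s,s'$. Then:

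- **(C1)** $s$ and $s'$ agree.
- **(C2)** $F(sxv)\ne F(s'xv)$.
- **(C3)** If $v\ne\varepsilon$, then $v$ separates no two equivalent rows.

**Step 2: shortening.** As long as $s$ or $s'$ can be replaced by one of its deletions without violating (C1) or (C2), do so. The resulting words lie in $A^*$, but need not be rows. Both are reduced, because (C1) and (C2) depend only on $c(s)$ and $c(s')$.

**Step 3: updating.** Set $K:=A\cup\{x\}$. Add $sa$ and $s'a$ to $U$ for every $a\in A$. If $v\ne\varepsilon$, add $v$ to $V$.

We call the processing of one counterexample a *round*. After each round the learner submits the new hypothesis.

### 4.4 Correctness and Complexity

**Theorem 3.** *For every 1-AMM, the algorithm finds a correct hypothesis after at most*

$$N=12t^2+nt(n+2)+n$$

*counterexamples, using $m\cdot t^{O(1)}$ membership queries. Every hypothesis has space less than $3n^2$ and asks $t^{O(1)}$ membership queries per input symbol.*

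*Proof.* Call a round *covered* if all configurations $c(sa)$ and $c(s'a)$, for $a\in A$, are reached by rows of its table. Here $s$ and $s'$ are the words obtained in Step 2. We count the two kinds of rounds separately.

**Uncovered rounds.** In each such round, choose a word $u$ of the form $sa$ or $s'a$ whose configuration is reached by no row. Step 3 adds $u$ to $U$, so no configuration is chosen twice. In particular, at most $n$ chosen configurations have an empty register.

If $c(u)=(p,d)$ with $d\ne\bot$, let the last store on $u$ occur at position $i$, from $(q,\nu)$. Give the round the type $(p,q,\alpha_q(d))$. There are at most $nt$ types.

Consider the word $u$ of the first round of some type. The configurations after positions $i,\dots,|u|-1$ lie on the run of a reduced word and have the same register content. By Lemma 6, $|u|-i\le n$. Hence the set $C=\{\nu,u_{i+1},\dots,u_{|u|}\}$ has at most $n+1$ elements.

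Suppose a later round of the same type chooses the configuration $(p,f)$. Then $f$ belongs to the alphabet of that round, so $u[i\leftarrow f]$ is one of its rows. This row does not reach $(p,f)$, so Lemma 7 gives $f\in C$. Each type therefore occurs at most $n+2$ times, and there are at most $nt(n+2)+n$ uncovered rounds.

**Covered rounds.** In a covered round,

$$F(sav)=F(s'av)\qquad\text{for all }a\in A. \tag{3}$$

For $v=\varepsilon$ this is part of (C1). Otherwise, take rows that reach $c(sa)$ and $c(s'a)$. They are equivalent by (C1), so by (C3) the word $v$ does not separate them.

By (C2) and (3), $x\notin A$. Consequently $x$ is fresh in both $c(s)$ and $c(s')$. Since $x$ is then added to $K$, different covered rounds have different symbols $x$.

Let $q$ and $q'$ be the locations of $c(s)$ and $c(s')$. Give the round the type $(q,\alpha_q(x),q',\alpha_{q'}(x))$. There are at most $t^2$ types.

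Fix a type, and let $y_1,y_2,y_3$ be the symbols $x$ of its first three rounds. To each further round of this type, assign a symbol $y\in\{y_1,y_2,y_3\}$ that is fresh in both $c(s)$ and $c(s')$. This is possible because these configurations hold at most two symbols.

*Claim. Suppose two rounds of this type are assigned the same $y$. Let $s,s',x,v$ belong to the earlier round and $\hat s,\hat s'$ to the later one. Then $x$ is held in $c(\hat s)$ or in $c(\hat s')$.*

Assume otherwise. Then $x$ and $y$ are fresh in all four configurations. They select the same transition $\theta$ at $q$, and the same transition $\theta'$ at $q'$. In the earlier round $y\in A$, so (3) gives

$$F(syv)=F(s'yv).$$

In the later round, $x$ and $y$ belong to the alphabet, and $v$ is a column or empty. So (C1) gives

$$F(\hat sxv)=F(\hat s'xv),\qquad F(\hat syv)=F(\hat s'yv).$$

If $\theta$ is not a store, it forgets its input:

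$$F(sxv)=F(syv),\qquad F(\hat sxv)=F(\hat syv).$$

If $\theta$ is a store, it forgets the old register content:

$$F(sxv)=F(\hat sxv),\qquad F(syv)=F(\hat syv).$$

The same holds for $\theta'$ with $s'$ and $\hat s'$. There are three cases.

1. If neither transition is a store, then $F(sxv)=F(syv)=F(s'yv)=F(s'xv)$.
2. If both are stores, then $F(sxv)=F(\hat sxv)=F(\hat s'xv)=F(s'xv)$.
3. If exactly one is a store, by symmetry $\theta$, then
$$\begin{aligned}F(sxv)&=F(\hat sxv)=F(\hat s'xv)=F(\hat s'yv)\\&=F(\hat syv)=F(syv)=F(s'yv)=F(s'xv).\end{aligned}$$

Each case contradicts (C2), which proves the claim.

If four rounds were assigned the same $y$, the two configurations of the last one would hold three distinct symbols. So each type has at most $3+3\cdot3=12$ rounds, and there are at most $12t^2$ covered rounds. The total is at most $N$. The algorithm therefore terminates, and it does so only with a correct hypothesis.

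**Queries.** Throughout, $|A|\le(N+1)(L+1)$, and each round adds at most $2|A|$ words of length at most $L$ to $U$. Moreover,

$$|S|\le1+L^2+|U|(1+L|A|),\qquad |D|\le N+|S|.$$

As $n\le t$, all these numbers are $t^{O(1)}$. A table needs at most $|S|(|A|+1)(|D|+1)$ distinct queries, which bounds the cost of the hypothesis per symbol.

A round builds at most $m$ tables and uses $O(m|S|)$ further queries to obtain (2) and perform Step 1. Step 2 makes at most $2L$ replacements, each found among $O(L^2)$ candidates, and a candidate is checked with $O(|A|(|D|+1))$ queries. The total is $m\cdot t^{O(1)}$. The space bound was shown in Section 4.2. □

The claim explains the threshold between one and two registers. With one register, a transition on a fresh symbol forgets either that symbol or the stored one. With two, it can keep both, and the lock of Section 3.3 exploits this.

### 4.5 More Registers

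For more registers, a simpler algorithm has a cost polynomial in the size of the global abstraction.

**Theorem 4.** *Fix $r\ge1$. Every $r$-AMM can be learned with at most $N_r=2n^2(g+2r)^{2r}$ counterexamples and hypotheses with space $O(N_r\log(N_rm))$. The number of membership queries, both for the learner and for a hypothesis per input symbol, is polynomial in $n$, $g$ and $m$.*

*Proof.* For a finite set $A$ of symbols, an *$A$-variant* of a word is its image under a product of at most $2r$ transpositions of elements of $A$. The learner keeps sets $U$ and $V$ of words, initially empty, and the set $K$ of all symbols in the counterexamples so far.

The memory of the hypothesis is a word $u$, with constants encoded in bits. On input $x$, it outputs $F(ux)$ and sets $A=K\cup\mathrm{sym}(ux)$. The new memory is the first $A$-variant of a word in $U$ that is not separated from $ux$ by any $A$-variant of a word in $V$. If there is none, the new memory is $\varepsilon$ by default. From a counterexample, the learner obtains $\mu,\mu',z$ satisfying (2) as before. It adds $\mu$ to $U$ and $z$ to $V$, and updates $K$.

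The *shape* of a configuration, or of a pair of configurations, records the locations, the empty registers, all equalities between register contents, and the global class of each content. Each register is empty, repeats an earlier one, or contains a new symbol from one of $g$ classes. So there are at most $n^2(g+2r)^{2r}$ shapes of either kind.

If two configurations, or two pairs, have the same shape and contents in $A$, then a product $\pi$ of at most $2r$ transpositions in $A$ maps one to the other. To see this, move the distinct contents to their targets one at a time. Each transposition stays within a global class, so $\pi$ maps runs to runs with the same outputs.

Suppose $\mu'$ was chosen by default. Then $c(\mu)$ differs in shape from $c(u)$ for every earlier $u\in U$, since otherwise a variant of $u$ would reach $c(\mu)$ and be eligible. Suppose instead that $\mu'$ was an eligible variant. Then $(c(\mu),c(\mu'))$ differs in shape from the pair of every earlier round, since otherwise a variant of that round's suffix would separate $\mu$ and $\mu'$. Hence there are at most $N_r$ rounds.

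Each round increases the maximal length in $U$ by at most one. So the memory word has at most $N_r$ symbols, and $|K|\le N_rm$. A word has at most $|A|^{4r}$ variants. The bounds on space and queries follow. □

For machines with three classes per location we have $g\le3^n$. The single-exponential growth in Theorem 2 is therefore of the right order.

## 5 Conclusions

We have determined how far state-local abstraction of black-box alphabets extends to register automata with equality tests. With one register, polynomial learning is possible, although abstraction trees of polynomial size no longer suffice. With two registers, a learner whose hypotheses have polynomial space may need a number of counterexamples within a polynomial factor of the size of the global abstraction. This holds although the system never classifies a value that it currently holds.

Two quantitative questions remain open. The polynomial in Theorem 3 has high degree, and we have not tried to make the algorithm practical. For $r\ge2$, a polynomial gap remains between the lower bound $g/(8\sigma)$ and the upper bound of Theorem 4, whose hypotheses also use more space.
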